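\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Optimal Impulse Control of a Simple Reparable System without Equicontinuity: Conditions for Existence and Uniqueness, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear impulse control of a two-state reparable system whose repair time is at most $l$. Hu, Lai, Xu and Zheng obtained an optimal control within an equicontinuous family, together with first-order necessary conditions. Here all measurable replacement fractions are admitted. An optimal control exists for all data if the impulses are at least $l$ apart. The constant $l$ is sharp: for every smaller gap and every failure rate we construct a two-impulse problem with no optimal control. For closer impulses we prove existence when the system starts new or in steady state, the control weights are positive and nondecreasing, and the failure rate satisfies an explicit upper bound. This bound depends on the repair rate and the least gap, but not on the size of the weights, the number of impulses or the horizon. Under a further bound on the failure rate, which also depends on the largest ratio of consecutive weights, the optimal control is unique and a minimum principle along characteristics is necessary and sufficient. The first-order conditions are not sufficient even in this case.
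\end{abstract}

\end{frontmatter}

\section{Introduction}

A reparable system alternates between periods of operation and periods of repair. When the repair time has a general distribution, the probabilities of these two modes obey a transport equation coupled to an integro-differential equation. This paper concerns the model of Chung \cite{Chung} with one failure mode,
\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda p_0(t)+\int_0^l\mu(x)p_1(x,t)\,dx,\label{eq1}\\
&\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}=-\mu(x)p_1(x,t),\qquad p_1(0,t)=\lambda p_0(t).\label{eq2}
\end{align}
The device works at time $t$ with probability $p_0(t)$, and $p_1(x,t)$ is the probability density of its having been under repair for a time $x\in(0,l)$, where $l<\infty$. We make the following assumptions throughout.
\begin{enumerate}
\item The failure rate $\lambda$ is a positive constant.
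\item The repair rate $\mu\ge0$ is integrable on $(0,l')$ for every $l'<l$, and $\int_0^l\mu\,dx=\infty$.
\item The initial state is a nonnegative element of norm one in $\mathbb R\times L^1(0,l)$.
\end{enumerate}
The system is called \emph{new} if the initial state is $(1,0)$.

Well-posedness and convergence to the steady state were established by semigroup methods in \cite{XYZ,HXYZ}, and by Hu \cite{Hu} for finite $l$. Hu, Lai, Xu and Zheng \cite{HLXZ} introduced the problem considered here. At prescribed times $t_i$, a fraction $b_i(x)$ of the failed devices with elapsed repair time $x$ is replaced, at a quadratic cost with weight $\beta_i$. They prove that an optimal control exists when the controls are confined to an equicontinuous family \cite[Theorem 3.2]{HLXZ}, and they derive a projection formula as a necessary condition \cite[Theorem 4.1]{HLXZ}. Later work on this model uses the repair rate as the control, for optimization \cite{BHM,HL} and for controllability \cite{AH}. For bilinear control of related age-structured equations with diffusion, Yu, Wang and Liang \cite{YWL} obtain existence from a conditional compactness theorem. We know of no earlier result on the impulse problem without equicontinuity.

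The aim of this paper is to treat that problem over all measurable $0\le b_i\le1$. The difficulty is that one failed device may meet several impulses. The state then contains products of controls, which do not pass to weak limits. We prove the following.
\begin{enumerate}
\item An optimal control exists for all data if $t_{i+1}-t_i\ge l$ for all $i$ (Theorem \ref{T:exist}). No smaller number can replace $l$ (Theorem \ref{T:non}). Thus equicontinuity cannot simply be deleted from \cite[Theorem 3.2]{HLXZ}.
\item Let the system be new or in steady state, let the gaps be at least $\delta>0$, and let $\lambda$ satisfy the explicit bound \eqref{R}, which involves only $\mu$ and $\delta$. Then an optimal control exists for all positive nondecreasing weights, in particular for equal weights of any size. If no repair can span three impulses, the positive weights need not be ordered (Theorem \ref{T:exist}).
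\item For all data, an optimal control solves a global minimization problem on almost every characteristic (Theorem \ref{T:nec}). Suppose, in the setting of item 2, that $\beta_i\le\beta_{i+1}\le\theta\beta_i$ and that $\lambda$ is small in terms of $\mu,\delta,\theta$. Then this condition has exactly one solution, which is the unique optimal control (Theorem \ref{T:suff}). The projection formula can still have nonoptimal solutions (Example \ref{E:stat}).
\end{enumerate}

Several of the tools are known. Relaxation is classical \cite{Warga}, and so is the idea of proving existence by applying necessary conditions to a relaxed minimizer \cite{Raymond}. Exact increment formulas and optimality conditions posed on whole characteristics appear, for other hyperbolic problems, in the work of Arguchintsev and Poplevko \cite{Arg,AP}. The comparison of minimizers of submodular functions is due to Topkis \cite{Topkis}. Absorbing a bilinear remainder by quadratic growth in $L^1$ is familiar from bang-bang control \cite{CWW}. The main new step is to show that, under the bound on $\lambda$ and for ordered weights, the nonconvex problem on each characteristic reduces to a submodular one that depends monotonically on the time of failure.

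Section 2 rewrites the controlled system along characteristics and gives the increment formula. Section 3 contains the existence theorem and the counterexample. Section 4 treats necessary and sufficient conditions.

\section{Optimal Impulse Control Design}

Fix times $0=t_0\le t_1<\dots<t_N<t_{N+1}=T$ and put $I_k=(t_k,t_{k+1}]$. The admissible set is
\[
U=\{b\in L^\infty(0,l)^N:\ 0\le b_i\le1,\ i=1,\dots,N\}.
\]
As in \cite{HLXZ}, the state is left continuous, is a mild solution of \eqref{eq1}--\eqref{eq2} between impulses, and jumps according to
\[
p_1(x,t_i^+)=(1-b_i(x))p_1(x,t_i),\qquad
p_0(t_i^+)=p_0(t_i)+\int_0^lb_i(x)p_1(x,t_i)\,dx .
\]
An impulse at $T$ would not affect the state on $[0,T]$, so nothing is lost by taking $t_N<T$. Let $y(t)=\int_0^lp_1(x,t)\,dx=1-p_0(t)$. Given $\beta_i\ge0$, we minimize over $U$ the cost
\begin{equation}\label{cost}
J(b)=\frac12\int_0^Ty(t)^2dt+\frac12y(T)^2+\frac12\sum_{i=1}^N\beta_i\int_0^lb_i(x)^2dx .
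\end{equation}

Set $G(x)=\exp(-\int_0^x\mu)$ for $0\le x<l$ and $G(x)=0$ for $x\ge l$. This function is absolutely continuous, and $g=-G'\ge0$ has integral one. Write $\Gamma(u)=\int_0^uG$, so that $m=\Gamma(l)$ is the mean repair time.

We label each characteristic by its failure time $\sigma=t-x\in\Sigma=(-l,T)$. The impulses that act on it have the consecutive indices
\[
K(\sigma)=\{1\le k\le N:\ 0<t_k-\sigma<l\}.
\]
Let $M=\max_\sigma\#K(\sigma)$. Then $M=1$ exactly when $t_{i+1}-t_i\ge l$ for $1\le i<N$. The points $0$, $t_k$ and $t_k-l$ ($1\le k\le N$) cut $\Sigma$ into finitely many open intervals, called \emph{cells}, on which $K$ is constant. Define
\begin{gather*}
Q(\sigma)=\{c\in[0,1]^N:\ c_k=0\text{ for }k\notin K(\sigma)\},\\
s_0=1,\qquad s_k(c)=\prod_{j\le k}(1-c_j),\qquad R(c)=\frac12\sum_k\beta_kc_k^2,
\end{gather*}
and write $s=(s_1,\dots,s_N)$. The relation $c_k(\sigma)=b_k(t_k-\sigma)$, $k\in K(\sigma)$, identifies $U$ with the measurable functions $c(\sigma)\in Q(\sigma)$.

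\begin{definition}
A \emph{relaxed control} is a measurable map $(s,r):\Sigma\to\mathbb R^N\times\mathbb R$ whose value at almost every $\sigma$ lies in the convex hull of the compact set
\[
Z(\sigma)=\{(s(c),R(c)):c\in Q(\sigma)\}.
\]
A control $b\in U$ is regarded as the relaxed control $(s(c(\cdot)),R(c(\cdot)))$.
\end{definition}

Put $S(\sigma,t)=s_k(\sigma)$ for $t\in I_k$. For $b\in U$, integration along characteristics (see, for example, \cite[Section 1.1]{AH}) gives $p_1(t-\sigma,t)=f(\sigma)G(t-\sigma)S(\sigma,t)$, and hence
\begin{equation}\label{state}
\begin{gathered}
y(t)=\int_{-l}^tf(\sigma)G(t-\sigma)S(\sigma,t)\,d\sigma,\\
f(\sigma)=\begin{cases}p_1(-\sigma,0)/G(-\sigma),&\sigma<0,\\ \lambda(1-y(\sigma)),&\sigma>0.\end{cases}
\end{gathered}
\end{equation}
Note that $f(\sigma)G(t-\sigma)\le p_1(-\sigma,0)$ for $\sigma<0$. For any relaxed control, \eqref{state} is therefore a linear Volterra equation with bounded kernel and forcing. Its unique bounded solution defines $y$ and $p_0=1-y$, and \eqref{cost} extends to
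\[
\bar J(s,r)=\frac12\int_0^Ty^2dt+\frac12y(T)^2+\int_\Sigma r\,d\sigma .
\]

Since $s_k(\sigma)=1$ for $\sigma>t_k$, the function $p_0$ is absolutely continuous on each $I_k$, with
\begin{equation}\label{p0}
p_0'(t)=-\lambda p_0(t)+\int_{-l}^tf(\sigma)g(t-\sigma)S(\sigma,t)\,d\sigma .
\end{equation}
Suppose $p_0\ge0$ up to $t_k$. Its jump at $t_k$ is nonnegative because $s_k\le s_{k-1}$. By \eqref{p0}, $e^{\lambda t}p_0$ then solves on $I_k$ a Volterra equation with nonnegative kernel and forcing. Induction on $k$ gives
\begin{equation}\label{pos}
0\le y\le1,\qquad p_0(t)\ge e^{-\lambda t}p_0(0).
\end{equation}

The adjoint state is the bounded solution $w$ on $(0,T)$ of the backward Volterra equation
\begin{equation}\label{adj}
\begin{gathered}
w(\sigma)=\int_{(\sigma,T]}G(t-\sigma)S(\sigma,t)\,\Phi(dt),\\
\Phi(dt)=\phi(t)\,dt+y(T)\,\delta_T(dt),\qquad \phi=y-\lambda w,
\end{gathered}
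\end{equation}
where $\delta_T$ is the unit mass at $T$. Let
\[
A_k(\sigma)=\int_{I_k}G(t-\sigma)\,\Phi(dt)\quad\text{for }k\in K(\sigma),
\]
and let $A_k(\sigma)=0$ otherwise. Finally, put $a=fA\in L^1(\Sigma)^N$ and define the Hamiltonian
\[
H(\sigma,c)=a(\sigma)\cdot s(c)+R(c),\qquad c\in Q(\sigma).
\]

\begin{theorem}
Let $(s,r)$ and $(\tilde s,\tilde r)$ be relaxed controls, and mark the quantities belonging to the second by a tilde. Let $z=\tilde y-y$, extended by zero to negative times. Then $\tilde f=f-\lambda z$ and
\begin{equation}\label{incr}
\bar J(\tilde s,\tilde r)-\bar J(s,r)=\int_\Sigma\big[\tilde fA\cdot(\tilde s-s)+\tilde r-r\big]d\sigma+\frac12\int_0^Tz^2dt+\frac12z(T)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Subtracting the two state equations gives
\begin{equation}\label{z}
z(t)=\int_{-l}^tG(t-\sigma)\big[\tilde f(\sigma)(\tilde S-S)(\sigma,t)-\lambda z(\sigma)S(\sigma,t)\big]d\sigma .
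\end{equation}
Integrate against $\Phi$. By Fubini's theorem and \eqref{adj},
\[
\int_0^Tz(y-\lambda w)\,dt+z(T)y(T)=\int_\Sigma\tilde fA\cdot(\tilde s-s)\,d\sigma-\lambda\int_0^Tzw\,d\sigma .
\]
The terms containing $w$ cancel. Expanding $\tilde y^2=y^2+2yz+z^2$ gives \eqref{incr}.
\end{proof}

\section{Existence of an Optimal Solution}

We first solve the relaxed problem, and then ask when its solution comes from an element of $U$.

\begin{lemma}\label{L:relax}
For all data, $\bar J$ has a minimizer and $\min\bar J=\inf_UJ$. The infimum is unchanged if only smooth controls are used. Every minimizer $(s,r)$ satisfies
\begin{equation}\label{relMP}
a(\sigma)\cdot s(\sigma)+r(\sigma)=\min_{c\in Q(\sigma)}H(\sigma,c)\quad\text{for a.e. }\sigma .
\end{equation}
If the minimum on the right is attained at a single point for almost every $\sigma$, then $J$ has a minimizer in $U$.
\end{lemma}

\begin{proof}
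The relaxed controls form a uniformly bounded convex set that is closed in $L^2$. It is therefore sequentially weak-$*$ compact in $L^\infty$. Let $(s^j,r^j)$ converge weak-$*$ to $(\tilde s,\tilde r)$, and apply \eqref{z} with $S=S^j$. The integral of the first term is bounded and tends to zero for every $t$. Gronwall's inequality gives $y^j(t)\to\tilde y(t)$ for every $t$. Hence $\bar J$ is sequentially weak-$*$ continuous and has a minimizer.

On each cell $Z$ is a fixed set. By local averaging, a relaxed control is an $L^1$ limit of relaxed step controls. Each value of such a step control is a finite convex combination of points of $Z$, and is thus a weak-$*$ limit of step functions that alternate rapidly among these points. This proves $\min\bar J=\inf_UJ$. Every $b\in U$ is an almost everywhere limit of smooth elements of $U$, which gives the claim about smooth controls.

Let $(s,r)$ be a minimizer and $(s',r')$ any relaxed control. Apply \eqref{incr} with $(\tilde s,\tilde r)=(1-\eps)(s,r)+\eps(s',r')$. By \eqref{z}, $\|z\|_\infty=O(\eps)$. Dividing by $\eps$ and letting $\eps\to0$ yields
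\[
\int_\Sigma\big[a\cdot(s'-s)+r'-r\big]d\sigma\ge0 .
\]
Take $(s',r')=(s(c),R(c))$ on an arbitrary measurable subset of a cell, with $c\in Q$ rational, and $(s',r')=(s,r)$ elsewhere. This gives ``$\le$'' in \eqref{relMP}. The opposite inequality holds on the whole convex hull of $Z$.

Finally, by \eqref{relMP}, $(s(\sigma),r(\sigma))$ is a convex combination of points of $Z(\sigma)$ that come from minimizers of $H(\sigma,\cdot)$. If there is only one minimizer $c(\sigma)$, then $(s,r)=(s(c),R(c))$. On each cell a unique minimizer depends continuously on the vector $a$, so $c$ is measurable. The corresponding $b\in U$ is optimal.
\end{proof}

For $0<\delta<l$ define
\[
\kappa=\min_{0\le x\le l-\delta}\int_0^\delta g(x+u)\Gamma(u)\,du .
\]
We have $\kappa\le m$, and $\kappa>0$ unless $\mu$ vanishes almost everywhere on an interval of length $\delta$.

\begin{definition}
\emph{Condition (R)} holds if the initial state is either $(1,0)$ or the steady state $(1,\lambda G)/(1+\lambda m)$, if $t_{i+1}-t_i\ge\delta$ for $1\le i<N$, and if
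\begin{equation}\label{R}
5\lambda m(m+1)\le\kappa .
\end{equation}
Under (R), a cell is \emph{active} if $K\ne\emptyset$ on it and, in the case of a new system, it lies in $(0,T)$.
\end{definition}

For example, if the repair time is uniform on $(0,1)$ and $\delta=1/3$, then $\kappa=4/81$, and \eqref{R} holds for $\lambda\le1/76$. On inactive cells $a=0$. On active cells we have the following estimates, in which
\[
\alpha=\frac{\lambda^2\kappa^2}{25},\qquad\gamma=\frac{\lambda^2\kappa}{8},\qquad W=\frac{\lambda m(m+1)}{1-\lambda m}.
\]

\begin{lemma}\label{L:coef}
Assume (R). Take any relaxed control and an active cell with $K=\{i,\dots,n\}$. On this cell $\frac45\lambda\le f\le\lambda$, the $a_k$ are absolutely continuous, and $\sum_k|a_k|\le\lambda W$. If $n>i$, then
\begin{align}
&a_k\ge3\alpha\quad(i\le k<n), &&a_n\ge-\alpha,\label{apos}\\
&a_k'\ge\gamma\quad(i\le k<n), &&a_{n-1}'+a_n'\ge\gamma\quad\text{a.e.}\label{amon}
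\end{align}
\end{lemma}

\begin{proof}
From \eqref{R} and $\kappa\le m$ we get $\lambda m<1/5$ and $W\le\kappa/4$. Since $0\le f\le\lambda$ on $\Sigma$, \eqref{state} gives $y\le\lambda m$. Thus $f\ge\frac45\lambda$ on $(0,T)$ and on all active cells. By \eqref{p0}, $|f'|\le\lambda^2$ on each cell. Both $|w|$ and $\sum|A_k|$ are at most $m(\lambda m+\lambda\|w\|_\infty)+\lambda m$, so both are at most $W$. Keeping only $\sigma>t_k$ in \eqref{state}, we obtain for $t_k+u\in I_k$
\begin{equation}\label{ylow}
y(t_k+u)\ge\tfrac45\lambda\Gamma(u),\qquad\phi(t_k+u)\ge\lambda\big(\tfrac45\Gamma(u)-\tfrac14\kappa\big).
\end{equation}

The function $A_k$ is absolutely continuous on the cell, and
\[
A_k'(\sigma)=\int_{I_k}g(t-\sigma)\phi(t)\,dt+\mathbf 1_{\{k=N\}}g(T-\sigma)y(T).
\]
Consequently
\[
a_k'\ge\tfrac45\lambda\int_{I_k}g(t-\sigma)y(t)\,dt-e_k,\qquad e_k=\lambda^2W\int_{I_k}g(t-\sigma)\,dt+\lambda^2|A_k|,
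\]
and $\sum_ke_k\le2\lambda^2W\le\lambda^2\kappa/2$. The integral containing $y$ is nonnegative for every $k$. For $i\le k<n$, put $x=t_k-\sigma$ and $\Delta=t_{k+1}-t_k$. Then $\Delta\ge\delta$ and $x+\Delta<l$, so by \eqref{ylow} that integral is at least $\frac45\lambda\kappa$. Since $\frac{16}{25}-\frac12>\frac18$, \eqref{amon} follows.

For the same $k$, let $V(v)=\min\{v,\Delta\}$. By Fubini's theorem,
\[
P:=\int_0^\Delta G(x+u)\,du=\int_0^\infty g(x+v)V\,dv\ge\int_0^\infty g(x+v)\Gamma(V)\,dv\ge\kappa .
\]
Concavity gives $\int_0^V\Gamma\ge V\Gamma(V)/2$. The functions $V$ and $\Gamma(V)$ are nondecreasing, and $g(x+v)\,dv$ has mass at most one. Chebyshev's integral inequality therefore gives
\[
\int_0^\Delta G(x+u)\Gamma(u)\,du\ge\frac12\int_0^\infty g(x+v)V\Gamma(V)\,dv\ge\frac{\kappa P}2 .
\]
By \eqref{ylow}, $A_k\ge\lambda\kappa P(\frac25-\frac14)\ge\frac3{20}\lambda\kappa^2$, and so $a_k\ge3\alpha$. For $k=n$ we use $G(t_n-\sigma+u)\le G(u)=\Gamma'(u)$ to get
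\[
A_n\ge-\lambda\int_0^\infty\big(\tfrac14\kappa-\tfrac45\Gamma(u)\big)_+\Gamma'(u)\,du\ge-\tfrac5{128}\lambda\kappa^2 .
\]
Hence $a_n\ge-\alpha$.
\end{proof}

The function $H(\sigma,\cdot)$ need not be convex. The next lemma supplies an order structure in place of convexity. Write
\[
E(\sigma,c)=H(\sigma,c)-\min_{Q(\sigma)}H(\sigma,\cdot).
\]

\begin{lemma}\label{L:order}
Assume (R) and $0<\beta_1\le\dots\le\beta_N$. Let $H$ belong to any relaxed control, and let $\Omega$ be an active cell with $K=\{i,\dots,n\}$, $n>i$. Put
\[
Q'=\{c\in Q:\ c_k\le\tfrac12\text{ for }k>i\},\qquad\hat c(\xi)=\max\{0,\min\{\tfrac12,\xi/\beta_n\}\}.
\]
\begin{enumerate}
\item[(a)] For $\sigma\in\Omega$, every minimizer of $H(\sigma,\cdot)$ lies in $Q'$.
\item[(b)] If $\sigma,\tau\in\Omega$, $c\in Q'$, and $c^\tau$ minimizes $H(\tau,\cdot)$, then
\begin{align}
E(\sigma,c)&\ge\gamma(\sigma-\tau)\big(s_k(c)-s_k(c^\tau)\big),\qquad i\le k<n,\label{key}\\
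E(\sigma,c)&\ge\tfrac12\beta_n\big(c_n-\hat c(a_n(\sigma)s_{n-1}(c))\big)^2.\label{last}
\end{align}
\item[(c)] The minimizer is unique for all but countably many $\sigma\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a minimizer, $s_{k-1}=0$ forces $c_k=0$, because $\beta_k>0$. Suppose $c_k>1/2$ for some $k>i$. Then $s_{k-1}>0$. If $c_{k-1}<c_k$, exchange these two entries. This strictly lowers $s_{k-1}$, leaves the other $s_j$ unchanged and does not increase $R$, which is impossible since $a_{k-1}>0$. Thus $1/2<c_k\le c_{k-1}<1$. Now multiply $1-c_{k-1}$ by $e^{-\eps}$ and $1-c_k$ by $e^{\eps}$. The derivative of $H$ at $\eps=0$ is
\[
-a_{k-1}s_{k-1}+\beta_{k-1}c_{k-1}(1-c_{k-1})-\beta_kc_k(1-c_k)<0,
\]
again a contradiction.

(b) Inequality \eqref{last} follows from strong convexity in $c_n\in[0,\frac12]$. To prove \eqref{key} we eliminate $c_n$. Let
\[
\psi(\xi)=\min_{0\le c_n\le1/2}\big[\xi(1-c_n)+\tfrac12\beta_nc_n^2\big],\qquad\zeta(\xi)=\xi\psi'(\xi)=\xi(1-\hat c(\xi)).
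\]
The function $\zeta$ is nondecreasing and $1$-Lipschitz. Consider the set
\[
\mathcal L=\{v=(v_i,\dots,v_{n-1})\in[0,1]^{n-i}:\ \tfrac12v_{k-1}\le v_k\le v_{k-1}\text{ for }i<k<n\}.
\]
It is closed under the componentwise maximum $\vee$ and minimum $\wedge$. With the convention $0/0=1$, define on $\mathcal L$
\[
F_\sigma(v)=\sum_{k=i}^{n-1}a_k(\sigma)v_k+\psi(a_n(\sigma)v_{n-1})+\frac{\beta_i}2(1-v_i)^2+\sum_{i<k<n}\frac{\beta_k}2\Big(1-\frac{v_k}{v_{k-1}}\Big)^2 .
\]
Every value of $F_\sigma$ is a value of $H(\sigma,\cdot)$. Also $H(\sigma,c)\ge F_\sigma(s_i(c),\dots,s_{n-1}(c))$ for $c\in Q'$. By (a), the two functions have the same minimum, and minimizers of $H(\sigma,\cdot)$ give minimizers of $F_\sigma$.

We need two properties of $F$. The first is submodularity:
\begin{equation}\label{subm}
F_\tau(v\vee u)+F_\tau(v\wedge u)\le F_\tau(v)+F_\tau(u).
\end{equation}
This is trivial if $u=0$ or $v=0$. Otherwise all coordinates are positive. Terms in one variable satisfy \eqref{subm} with equality. Each remaining term equals $\frac12\beta_k(1-e^{-\xi})^2$ with $\xi=\log v_{k-1}-\log v_k\in[0,\log2]$, and is convex in $\xi$ on that interval. The values of $\xi$ at $v\vee u$ and $v\wedge u$ lie between those at $v$ and $u$ and have the same sum. This proves \eqref{subm}.

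The second property is that, for $\sigma>\tau$ and $v\ge v'$ in $\mathcal L$,
\begin{equation}\label{diff}
(F_\sigma-F_\tau)(v)-(F_\sigma-F_\tau)(v')\ge\gamma(\sigma-\tau)\sum_{k=i}^{n-1}(v_k-v'_k).
\end{equation}
Indeed, put $d=a(\sigma)-a(\tau)$. For $k<n-1$ the derivative of $F_\sigma-F_\tau$ in $v_k$ is $d_k$. Its derivative in $v_{n-1}>0$ is
\[
d_{n-1}+\frac{\zeta(a_n(\sigma)v_{n-1})-\zeta(a_n(\tau)v_{n-1})}{v_{n-1}},
\]
which lies between $d_{n-1}$ and $d_{n-1}+d_n$. So \eqref{diff} follows from \eqref{amon}.

Let $v,u\in\mathcal L$ correspond to $c,c^\tau$. If $\sigma>\tau$, then \eqref{diff} and \eqref{subm} give
\begin{align*}
E(\sigma,c)&\ge F_\sigma(v)-F_\sigma(v\wedge u)\\
&\ge F_\tau(v)-F_\tau(v\wedge u)+\gamma(\sigma-\tau)(v_k-u_k)\\
&\ge F_\tau(v\vee u)-F_\tau(u)+\gamma(\sigma-\tau)(v_k-u_k).
\end{align*}
If $\sigma<\tau$, the same steps give
\[
E(\sigma,c)\ge F_\sigma(v)-F_\sigma(v\vee u)\ge F_\tau(v\wedge u)-F_\tau(u)+\gamma(\tau-\sigma)(u_k-v_k).
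\]
Since $u$ minimizes $F_\tau$, \eqref{key} holds in both cases.

(c) Let $i\le k<n$. By \eqref{key}, $s_k(c^\sigma)\le s_k(c^\tau)$ for any minimizers at points $\sigma>\tau$. For each $\sigma$, take the open interval between the least and the greatest value of $s_k$ over the minimizers. These intervals are pairwise disjoint, so only countably many are nonempty. Outside a countable set, all minimizers therefore share $s_i,\dots,s_{n-1}$. These numbers determine $c_i,\dots,c_{n-1}$, since $c_k=0$ when $s_{k-1}=0$. By \eqref{last} they also determine $c_n$.
\end{proof}

When $K(\sigma)$ has two elements, which we relabel $1,2$, there is also an explicit identity, valid for all weights. With $\omega=\sqrt{\beta_1\beta_2}$ and $\eta=a_1-\beta_1+\omega$, expansion of the square shows that
\begin{equation}\label{two}
H(\sigma,c)=\frac{\beta_1}2+\eta s_1+(a_2-\omega)s_2+\frac12\big(\sqrt{\beta_1}\,s_1-\sqrt{\beta_2}\,c_2\big)^2 .
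\end{equation}

\begin{theorem}\label{T:exist}
The cost $J$ attains its minimum over $U$ in each of the following cases.
\begin{enumerate}
\item[(i)] $t_{i+1}-t_i\ge l$ for $1\le i<N$.
\item[(ii)] $p_1(\cdot,0)$ is bounded and $\min_i\beta_i>(M-1)C_0$, where
\[
C_0=\max\{\lambda,\|p_1(\cdot,0)\|_\infty\}(1+T)e^{\lambda T}.
\]
\item[(iii)] Condition (R) holds and $0<\beta_1\le\dots\le\beta_N$.
\item[(iv)] Condition (R) holds, $M\le2$, and all $\beta_i$ are positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(s,r)$ minimize $\bar J$. In case (i), set $c_i=1-s_i$ wherever $K=\{i\}$. Then $s(c)=s$, and $R(c)\le r$ by convexity, so this control is optimal. In the other cases we check that $H(\sigma,\cdot)$ has a unique minimizer for almost every $\sigma$, and apply Lemma \ref{L:relax}.

In case (ii), let $V(\sigma)=|\Phi|((\sigma,T])$. Since $|w|\le V$, we have $V(\sigma)\le1+T+\lambda\int_\sigma^TV$. Hence $V\le(1+T)e^{\lambda T}$ and $\sum|a_k|\le C_0$. The Hessian of $H(\sigma,\cdot)$ has order at most $M$, diagonal entries $\beta_k$, and off-diagonal entries of modulus at most $C_0$. It is strictly diagonally dominant, so $H(\sigma,\cdot)$ is strictly convex.

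In cases (iii) and (iv), $H(\sigma,\cdot)$ is strictly convex on inactive cells and on cells with $\#K=1$. Lemma \ref{L:order}(c) completes case (iii).

For case (iv), consider an active cell with $\#K=2$, in the notation of \eqref{two}. By \eqref{amon}, $\eta$ vanishes at no more than one point of the cell, so we may assume $\eta\ne0$. If $a_2\le0$, every minimizer has $c_2=0$, and $c_1$ is unique by strict convexity. If $0<a_2<\omega$, then $H(\sigma,\cdot)$ is strictly convex. If $a_2\ge\omega$ and $\eta>0$, then \eqref{two} shows that $(1,0)$ is the only minimizer.

It remains to treat $a_2\ge\omega$ and $\eta<0$. As $a_1>0$, we have $\beta_2<\beta_1$. The choice $s_1=\sqrt{\beta_2/\beta_1}$, $c_2=1$ gives a value below $\beta_1/2$, so a minimizer has $c_1<1$. It also has $c_1,c_2>0$, since the corresponding partial derivative would otherwise be negative. If $c_2<1$, the minimizer is interior and the Hessian is positive semidefinite, which forces $a_2=\omega$. But then increasing $s_1$ while keeping the square in \eqref{two} fixed lowers $H$. Thus $c_2=1$, and $c_1$ is again unique.
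\end{proof}

The next theorem shows that the constant $l$ in (i) is sharp and that \eqref{R} cannot be omitted from (iv). We design the repair rate so that $\eta$ vanishes on a whole cell.

\begin{theorem}\label{T:non}
Let $\lambda>0$ and $0<L<l$, and let the system be new. There are a positive repair rate $\mu$, times $0<t_1<t_2=t_1+L<T$, and weights $\beta_1,\beta_2>0$ such that $J$ has no minimizer in $U$.
\end{theorem}

\begin{proof}
Throughout, $\eps>0$ is small and all constants are independent of it.

\emph{Step 1: the data and a relaxed control.} Take $t_1=\eps<L$, $t_2=L+\eps$ and $T=t_2+\sqrt\eps<l$. Let $\nu\in(0,\lambda)$ solve $\nu^2e^{\nu\eps}=\lambda^2e^{-\lambda\eps}$, so that $\nu\to\lambda$ as $\eps\to0$. For $d\in C[0,\eps]$, let $\Lambda(u)=\int_0^ud$ for $0\le u\le\eps$ and $\Lambda(u)=0$ for $u<0$. Define
\[
G(x)=e^{-\nu x}-\Lambda(x-L),\qquad0\le x\le t_2,
\]
and continue $G$ linearly to the value $0$ at $l$. The function $d$ will be positive and bounded uniformly in $\eps$. Then $\mu=-G'/G$ is a positive repair rate that satisfies our assumptions.

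On $(0,t_1)$, let $(s,r)$ be the midpoint of the two points of $Z$ given by $c=(1,0)$ and $c=(1-\eps,1)$. Thus $s=(\eps/2,0)$ there. Use $c=(0,1)$ on $(t_1,t_2)$ and $c=0$ elsewhere. The associated $y,w,a$ do not depend on the weights, which are chosen in Step 3.

\emph{Step 2: a choice of $d$ that makes $a_1$ constant on $(0,t_1)$.} On $[0,t_1]$ we have, for every control,
\[
p_0(\sigma)=e^{-\nu\sigma}\chi(\sigma),\qquad\chi(\sigma)=\frac{\nu e^{\nu\sigma}+\lambda e^{-\lambda\sigma}}{\lambda+\nu}.
\]
The choice of $\nu$ gives $\chi'(\eps)=0$. On $I_1$, equations \eqref{state} and \eqref{adj} become
\begin{align*}
y'&=\lambda-(\lambda+\nu)y-Y'-\nu Y, & y(t_1^+)&=\tfrac\eps2(1-p_0(\eps)),\\
-w'&=y-(\lambda+\nu)w, & w(t_2^-)&=0,
\end{align*}
where $Y(t)=\frac{\lambda\eps}2\int_0^\eps\Lambda(t-L-\sigma)p_0(\sigma)\,d\sigma$. Hence $y,w,\phi$, viewed in $C^1[t_1,t_2]$, are affine functions of $d\in C[0,\eps]$. Their constant parts are bounded and their linear parts have norm $O(\eps)$. Put
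\[
B=w(t_1^+)=\int_{I_1}e^{-\nu(t-t_1)}\phi(t)\,dt .
\]
As $\eps\to0$, uniformly for bounded $d$,
\[
\phi(t_2^-)=y(t_2)\to y_*=\frac{1-e^{-2\lambda L}}2,\qquad
B\to B_*=\int_0^Le^{-2\lambda t}\,\frac{1-e^{-2\lambda t}}2\,dt .
\]
Both limits are positive. For $0<u<\eps$,
\[
A_1(\eps-u)=Be^{-\nu u}-\int_0^u\Lambda(u-v)\phi(t_2-v)\,dv .
\]
Therefore $a_1\equiv\lambda p_0(\eps)B$ on $(0,t_1)$ if
\begin{equation}\label{design}
\int_0^u\Lambda(u-v)\phi(t_2-v)\,dv=Bq(u),\qquad q(u)=e^{-\nu u}\Big(1-\frac{\chi(\eps)}{\chi(\eps-u)}\Big).
\end{equation}
Here $q(0)=q'(0)=0$ and $q''(0)=\lambda\nu$. Since $q'''$ is bounded, $q''\to\lambda^2$ uniformly on $[0,\eps]$. The left side of \eqref{design} also vanishes at $0$ together with its derivative. Differentiating twice, we see that \eqref{design} is equivalent to
\[
d(u)=\frac1{y(t_2)}\Big[Bq''(u)+\int_0^ud(v)\phi'(t_2-u+v)\,dv\Big].
\]
Let $d_*=\lambda^2B_*/y_*$. On the ball $\|d-d_*\|_\infty\le d_*/2$, the right side differs from $d_*$ by $o(1)$, and it is Lipschitz in $d$ with constant $O(\eps)$. The contraction principle gives a solution in this ball. We fix this $d$.

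\emph{Step 3: the relaxed control is optimal.} Take $\beta_1=a_1/(1-\eps)$ and $\beta_2=\eps^2\beta_1$, where $a_1>0$ is the constant just obtained. Then $\beta_1=O(1)$, $\omega=\eps\beta_1$, and $\eta=0$ on $(0,t_1)$.

Since $s_2=0$ on $(0,t_2)$, both $y$ and $w$ are $O(\sqrt\eps)$ on $I_2$. By \eqref{pos}, $y(T)\ge\lambda e^{-\lambda T}\Gamma(\sqrt\eps)$. Moreover $G(T)\to e^{-\lambda L}$. So there is a constant $C_1>0$ such that
\[
A_2(\sigma)\ge G(T)y(T)-O(\eps)\ge C_1\sqrt\eps,\qquad0<\sigma<t_2 .
\]
For small $\eps$, \eqref{pos} now gives $\tilde fA_2>\omega>\beta_2$ on $(0,t_2)$, where $\tilde f$ belongs to any control. By \eqref{two}, for $\sigma\in(0,t_1)$ the minimum of $H(\sigma,\cdot)$ is $\beta_1/2$, and it is attained exactly at $(1,0)$ and $(1-\eps,1)$.

Let $\tilde b\in U$. On $(0,t_1)$ we have $\tilde f=f$, so the first integrand in \eqref{incr} equals $H(\sigma,\tilde c)-\beta_1/2\ge0$. On $(t_1,t_2)$ it equals
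\[
\tilde fA_2\tilde s_2+\tfrac12\beta_2(\tilde c_2^2-1)\ge(\tilde fA_2-\beta_2)\tilde s_2\ge0 .
\]
Elsewhere it equals $R(\tilde c)\ge0$. Thus $J(\tilde b)\ge\bar J(s,r)$, and Lemma \ref{L:relax} gives $\bar J(s,r)=\inf_UJ$.

\emph{Step 4: the infimum is not attained.} Suppose $\tilde b$ is optimal. By Step 3 and \eqref{incr}, $z=0$, and $\tilde s_1\in\{0,\eps\}$ almost everywhere on $(0,t_1)$. So $h=p_0\,(\tilde s_1-\eps/2)$ is nonzero almost everywhere on $(0,\eps)$. On the other hand, \eqref{z} gives
\[
\int_0^\eps G(t-\sigma)h(\sigma)\,d\sigma=0,\qquad t\in I_1 .
\]
Taking $t\in(\eps,L)$ yields $\int_0^\eps e^{\nu\sigma}h\,d\sigma=0$. Taking $t=L+u$ then yields $\int_0^u\Lambda(u-\sigma)h(\sigma)\,d\sigma=0$ for $0<u<\eps$.

Titchmarsh's theorem \cite{Titch} states that if the convolution of two functions in $L^1(0,\eps)$ vanishes almost everywhere on $(0,\eps)$, then the functions vanish almost everywhere on $(0,\eps_1)$ and $(0,\eps_2)$ respectively, for some $\eps_1,\eps_2\ge0$ with $\eps_1+\eps_2\ge\eps$. Since $\Lambda>0$ on $(0,\eps)$, we get $h=0$ almost everywhere, a contradiction.
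\end{proof}

For these data, Lemma \ref{L:relax} shows that an optimum over any equicontinuous family is strictly more expensive than some smooth control.

\section{Optimality Conditions}

We say that $b\in U$ satisfies the \emph{minimum principle} if, with $H$ formed from its own state and adjoint state,
\begin{equation}\label{MP}
H(\sigma,c(\sigma))=\min_{c'\in Q(\sigma)}H(\sigma,c')\quad\text{for a.e. }\sigma\in\Sigma .
\end{equation}

\begin{theorem}\label{T:nec}
For all data, every minimizer of $J$ over $U$ satisfies \eqref{MP}. In particular, if $\beta_i>0$, then for almost every $x$
\begin{equation}\label{proj}
b_i(x)=\max\{0,\min\{1,\beta_i^{-1}p_1(x,t_i)\pi_i(x)\}\},
\end{equation}
where, with $\sigma=t_i-x$,
\[
\pi_i(x)=\frac1{G(x)}\sum_{k\ge i}A_k(\sigma)\prod_{i<j\le k}(1-c_j(\sigma)).
\]
Suppose also that (R) holds and $0<\beta_1\le\dots\le\beta_N$. Then on each active cell with $K=\{i,\dots,n\}$, $n>i$, and up to a null set, $c_k\le1/2$ for $k>i$ and $s_i,\dots,s_{n-1}$ are nonincreasing in $\sigma$.
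\end{theorem}

\begin{proof}
By Lemma \ref{L:relax}, a minimizer of $J$ also minimizes $\bar J$, so \eqref{relMP} gives \eqref{MP}. Since $p_1(x,t_i)=f(\sigma)G(x)s_{i-1}(\sigma)$, we have $\partial H/\partial c_i=\beta_ic_i-p_1(x,t_i)\pi_i(x)$. Minimizing in $c_i$ alone gives \eqref{proj}. The last assertion follows from Lemma \ref{L:order}(a) and \eqref{key}.
\end{proof}

Formula \eqref{proj} is the first-order condition in the form given in \cite[Theorem 4.1]{HLXZ}, with $\pi_i$ in the role of the adjoint difference $q_1-q_0$. It tests one impulse at a time, whereas \eqref{MP} tests all impulses on a characteristic jointly. The next theorem gives conditions under which \eqref{MP} determines the optimal control.

\begin{theorem}\label{T:suff}
Fix $l,\mu,\delta$ with $\kappa>0$, and let $\theta\ge1$. There is $\lambda_0>0$, depending only on $l,\mu,\delta,\theta$, with the following property. Suppose that (R) holds, that $\lambda\le\lambda_0$, and that the weights are positive with $\beta_i\le\beta_{i+1}\le\theta\beta_i$ for $1\le i<N$. Then exactly one $b\in U$ satisfies \eqref{MP}, and it is the unique minimizer of $J$ over $U$.
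\end{theorem}

\begin{proof}
By Theorems \ref{T:exist} and \ref{T:nec}, there is an optimal control $\tilde b$, and every optimal control satisfies \eqref{MP}. Let $b$ be any solution of \eqref{MP}. It suffices to show that $b=\tilde b$.

Below, $a$ and $H$ belong to $b$, and $C$ denotes constants that depend only on $l,\mu,\delta,\theta$. Write $E=E(\sigma,\tilde c(\sigma))\ge0$, and on active cells let $D=\max_{k\in K}|\tilde s_k-s_k|$. By Lemma \ref{L:coef}, $\sum|a_k|\le C\lambda^2$. From \eqref{incr}, \eqref{MP}, $\tilde f=f-\lambda z$ and the lower bound on $f$, we obtain
\begin{equation}\label{start}
0\ge J(\tilde b)-J(b)\ge\int_\Sigma\big(E+\tfrac12z^2\big)d\sigma-\frac54\int_\Sigma|z|\,|a\cdot(\tilde s-s)|\,d\sigma .
\end{equation}
We shall absorb the last term. An active cell $\Omega$ with $K=\{i,\dots,n\}$ is of type I if $n=i$, of type II if $n>i$ and $\beta_i\le\alpha$, and of type III otherwise. Its length is at most $l$.

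\emph{Step 1: types I and II.} On a cell of type I, considering in turn $a_i<0$, $0\le a_i\le\beta_i$ and $a_i>\beta_i$ gives
\begin{equation}\label{typeI}
E\ge\tfrac12\max\{\beta_i,|a_i|\}D^2 .
\end{equation}
On a cell of type II, \eqref{apos} gives, for every $c'\in Q$,
\[
H(\sigma,c')-\tfrac12\beta_i\ge(2\alpha-\beta_i)s_i(c')\ge\alpha s_i(c').
\]
The value $\beta_i/2$ is attained by taking $c'_i=1$ and all other entries zero. So $s_i=\dots=s_n=0$ for the control $b$, and
\begin{equation}\label{typeII}
E\ge\alpha\tilde s_i=\alpha D\ge\alpha D^2 .
\end{equation}
For both types, $|a\cdot(\tilde s-s)|^2\le C\lambda^2E$, and hence
\begin{equation}\label{easy}
|z|\,|a\cdot(\tilde s-s)|\le C\lambda(E+z^2).
\end{equation}

\emph{Step 2: growth in $L^1$.} We claim that
\begin{equation}\label{growth}
\Big(\int_\Omega D\,d\sigma\Big)^2\le C\lambda^{-2}\int_\Omega E\,d\sigma
\end{equation}
on cells of types II and III, and on cells of type I with $\beta_i\ge\alpha/\theta$. For types I and II this follows from \eqref{typeI} and \eqref{typeII}.

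Let $\Omega$ be of type III. By Theorem \ref{T:nec}, $\tilde c\in Q'$ almost everywhere on $\Omega$. Fix $i\le k<n$. The function $s_k$ is nonincreasing on $\Omega$ by \eqref{key}. For this step only, extend it by $1$ to the left of $\Omega$ and by $0$ to the right. For $h>0$, apply \eqref{key} with $\tau=\sigma\pm h$ to get
\[
s_k(\sigma+h)-\frac{E}{\gamma h}\le\tilde s_k(\sigma)\le s_k(\sigma-h)+\frac E{\gamma h}\quad\text{for a.e. }\sigma\in\Omega .
\]
Either inequality is trivial when its $\tau$ lies outside $\Omega$. It follows that
\[
|\tilde s_k(\sigma)-s_k(\sigma)|\le s_k(\sigma-h)-s_k(\sigma+h)+\frac E{\gamma h}.
\]
Integration gives $\int_\Omega|\tilde s_k-s_k|\le2h+(\gamma h)^{-1}\int_\Omega E$. Minimizing over $h$,
\[
\Big(\int_\Omega|\tilde s_k-s_k|\,d\sigma\Big)^2\le\frac8\gamma\int_\Omega E\,d\sigma .
\]
For the last coordinate, the map $v\mapsto v(1-\hat c(a_nv))$ is $1$-Lipschitz because $\zeta$ is. By \eqref{last}, applied to $c$ and to $\tilde c$,
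\[
|\tilde s_n-s_n|\le|\tilde s_{n-1}-s_{n-1}|+(2E/\beta_n)^{1/2}.
\]
Since $\beta_n>\alpha$, this proves \eqref{growth}.

\emph{Step 3: the remainder on type III.} Let $\Omega$ be of type III with first index $i$, so that $\Omega\subset(t_i-l,t_i)$. If $i=1$, then $z=0$ on $\Omega$. If $i\ge2$, then $\Omega\subset I_{i-1}$, and \eqref{z} gives
\[
\sup_\Omega|z|\le\lambda\sum_{\Omega'}\int_{\Omega'}D\,d\sigma+\lambda\int_{t_i-2l}^{t_i}|z|\,d\sigma .
\]
The sum runs over the active cells $\Omega'\subset(t_{i-1}-l,t_{i-1})$. There are at most $C$ of them, because the impulses are at least $\delta$ apart. All of them satisfy \eqref{growth}: one of type I has $K=\{i-1\}$, and $\beta_{i-1}\ge\beta_i/\theta>\alpha/\theta$. Put
\[
\Omega^+=\big((t_{i-1}-l,t_{i-1})\cup(t_i-2l,t_i)\big)\cap\Sigma .
\]
Then $\sup_\Omega z^2\le C\int_{\Omega^+}(E+z^2)$. Using \eqref{growth} on $\Omega$ itself,
\begin{equation}\label{hard}
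\int_\Omega|z|\,|a\cdot(\tilde s-s)|\,d\sigma\le C\lambda^2\sup_\Omega|z|\int_\Omega D\,d\sigma\le C\lambda\int_{\Omega^+}(E+z^2)\,d\sigma .
\end{equation}

\emph{Step 4: conclusion.} By the separation of the impulses, each point of $\Sigma$ lies in at most $C$ of the sets $\Omega^+$. Inserting \eqref{easy} and \eqref{hard} into \eqref{start} yields
\[
0\ge\big(\tfrac12-C\lambda\big)\int_\Sigma(E+z^2)\,d\sigma .
\]
Choose $\lambda_0$ with $C\lambda_0<1/2$. Then $E=0$ almost everywhere, so $\tilde c(\sigma)$ minimizes $H(\sigma,\cdot)$. This minimizer is unique for almost every $\sigma$, by Lemma \ref{L:order}(c) on active cells with $\#K\ge2$ and by strict convexity on the other cells. Hence $\tilde b=b$.
\end{proof}

The following example shows that \eqref{MP} cannot be replaced by \eqref{proj} in Theorem \ref{T:suff}.

\begin{example}\label{E:stat}
Take a new system with $\mu>0$ and $N=2$. Fix $0<t_2<T<l$ and set
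\[
\beta_1=\beta_2=\beta=\tfrac14\lambda^2G(T)\Gamma(T-t_2).
\]
Under (R) with $\delta=t_2-t_1$, the estimates in the proof of Lemma \ref{L:coef} give, for every control,
\begin{align*}
&0<a_1\le2\lambda^2m(t_2-t_1)&&\text{on }(0,t_1),\\
&a_2\ge\tfrac{16}{25}\lambda^2G(T)\Gamma(T-t_2)-\lambda^2mW&&\text{on }(0,t_2).
\end{align*}
Choose first $t_1$ close to $t_2$ and then $\lambda$ small. Since $W=O(\lambda)$, we obtain $a_1\le\beta/2$ and $a_2\ge2\beta$, and Theorem \ref{T:suff} applies. By \eqref{MP} and \eqref{two}, the optimal control is the discontinuous pair
\[
b_1=\mathbf 1_{(0,t_1)},\qquad b_2=\mathbf 1_{(0,t_2-t_1)} .
\]

Now fix instead $b_2=\mathbf 1_{(0,t_2)}$. The state is affine in $b_1$, because $f$ does not depend on the control before $t_1$. So $J$ is convex and continuous in $b_1\in L^2$, and it has a minimizer with $0\le b_1\le1$. By \eqref{incr}, this minimizer satisfies \eqref{proj} for $i=1$, which gives $c_1=a_1/\beta\le1/2$ on $(0,t_1)$. Then $a_2s_1\ge\beta$ on $(0,t_2)$, so \eqref{proj} holds for $i=2$ as well. This control satisfies all the first-order conditions and is not optimal.
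\end{example}

\section{Conclusion}

Over all measurable replacement fractions, the impulse control problem is solvable for all data when the impulses are at least one maximal repair time apart, and it can be unsolvable for any smaller gap. Under condition (R), positive nondecreasing weights of any size restore existence. If the ratios of consecutive weights are bounded and the failure rate is small enough, the minimum principle characterizes the unique optimal control. The constant in \eqref{R} has not been optimized. We do not know whether the ordering of the weights can be dropped from Theorem \ref{T:exist}(iii) when $M\ge3$, or whether $\lambda_0$ in Theorem \ref{T:suff} can be taken independent of $\theta$.

\end{document}
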